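# Identifying Graphs via Random Walks: How Many and How Long?

Claude

*Autonomous unpublished manuscript*

## Abstract

NeuralWalker represents a graph by $m$ random walks of length $\ell$. Its injectivity theorem uses cubic length and unboundedly many walks. With unboundedly many walks, linear length already suffices, so the cubic bound may look like an artifact of the proof. We ask how much length additional walks actually save. For every $2\le m\le 2^n$, the length needed to identify all connected $n$-node graphs from $m$ walk feature vectors is $\Theta(n^3/\log m)$. This holds both for the simple walks in NeuralWalker's theory and for the non-backtracking walks in its implementation. For minimum-degree walks the answer is $\Theta(n^2/\log m)$. The upper bounds rest on an inequality of independent interest: each of these walks covers any graph $h$ times faster than its worst-case cover time with probability at least $e^{-O(h)}$, for all $1\le h\le n$.

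## 1 Introduction

A walk-based graph model can spend its budget on longer walks or on more walks. NeuralWalker [1] exposes both choices as hyperparameters, and the cost of its walk encoder is linear in each. Its theory does not compare them. It shows that the distribution of walk feature vectors determines an $n$-node graph once $\ell\ge4n^3$, but does not say how many samples are needed.

Two extreme cases are understood. One walk identifies the graph if its length is a large enough multiple of the cover time [3]. Infinitely many simple walks identify it at length $2n-2$, because a depth-first traversal has positive probability. Since the sampler of [1] draws up to $n$ walks, one might hope that it lies near the second extreme.

We show that it lies within a logarithmic factor of the first. The contributions are the following. i) We determine the worst-case trade-off between $m$ and $\ell$, up to constant factors, for three samplers in current use. ii) We bound from below the probability of covering a graph unusually early. The bound applies to weighted walks and to the non-backtracking walk, which is not reversible. iii) We construct matching pairs of hard graphs, which stay hard if message passing is run before the walks are read. iv) We determine the smallest nonzero value of the metric of [1], up to a constant in the exponent.

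## 2 Related Work

**Random walks for graph learning.** Micali and Zhu [5] reconstruct balls in a graph from exact distributions of anonymous walks. CRaWl [2] introduced the identity and adjacency encodings used here, measured distinguishability by total variation, and found graphs that it cannot separate with walks of linear length. The closest result to ours is that of Kim et al. [3], who prove universality for a single walk of length proportional to the cover time and advocate minimum-degree walks. Ito et al. [4] study incomplete coverage and replace walks by searches. To our knowledge, the joint dependence on $m$ and $\ell$ has not been determined before.

**Cover times.** Simple walks have expected cover time $O(|V||E|)$ [6], and minimum-degree walks have expected cover time $O(|V|^2)$ [7]. These bounds are the case $h=1$ of Theorem 4.3. Benjamini et al. [8] and Dubroff and Kahn [9] bound the probability of early coverage from above, whereas we need a bound from below. Alon et al. [10] study coverage by the union of several walks and find a logarithmic speed-up on the cycle. Walk feature vectors share no node names, so coverage by a union does not suffice here.

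**Techniques.** Our hard pairs combine the movable twist of Cai, Fürer and Immerman [11] with the clique trap of the lollipop graph. The upper bounds use the barrier method of Batson, Spielman and Srivastava [12] and Kotzig's argument for Euler tours with forbidden transitions [13].

## 3 Setting

### 3.1 Notation

Graphs are simple and connected and have at least two nodes. They may carry node attributes, but not edge attributes. We write $\mathcal G_{n,M}$ for the graphs with at most $n$ nodes and at most $M$ edges, and $d(v)$ for the degree of $v$. Logarithms are natural unless a base is given. All implied constants are absolute.

### 3.2 Random Walk Samplers

A walk starts at a uniformly random node and follows one of three rules.

- The *simple* walk moves to a uniformly random neighbor.
- The *non-backtracking* walk moves to a uniformly random neighbor other than the previous node. As in [2], it turns back at nodes of degree one.
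- The *minimum-degree* walk moves from $u$ to a neighbor $v$ with probability proportional to $1/\min(d(u),d(v))$.

The first and third are *weighted walks*: their transition probabilities are proportional to symmetric positive edge weights. A walk *covers* a graph if it visits every node.

### 3.3 Walk Feature Vectors

We use the feature vector $X_W$ of [1, Definition 4.1], whose window spans the whole walk. It records the attributes along $W$ and, for every two positions, whether their nodes are equal and whether they are adjacent. It therefore determines the subgraph induced by the visited nodes.

Let $d_\ell(G,G')$ be the total variation distance between the laws of $X_W$ for walks of length $\ell$ on $G$ and on $G'$. This is the distance $d_{\mathcal F,\ell}$ of [1] when $\mathcal F$ consists of all $[0,1]$-valued functions.

## 4 Theoretical Results

This section states the results. All proofs are in the Appendix.

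**Definition 4.1 (Identification length).** For a given sampler, $\ell^*(n,M,m)$ is the least $\ell$ for which some function of $m$ independent feature vectors of length $\ell$ returns the isomorphism type of every $G\in\mathcal G_{n,M}$ with probability at least $2/3$.

**Theorem 4.2 (Length versus number).** *Let $n\ge64$, $2n\le M\le n^2$ and $2\le m\le2^n$. Then*

$$
\ell^*(n,M,m)=\begin{cases}\Theta(nM/\log m)&\text{for simple walks,}\\ \Theta(nM/\log m)&\text{for non-backtracking walks, if }m\le2^{\sqrt M},\\ \Theta(n^2/\log m)&\text{for minimum-degree walks.}\end{cases}
$$

*The condition $m\le2^{\sqrt M}$ can be dropped if graphs with a node of degree two are excluded.*

Taking $M=n^2$ gives $\Theta(n^3/\log m)$ for both of NeuralWalker's samplers, on all graphs and for all $2\le m\le2^n$. At sampling rate one, or with any polynomial number of walks, the required length is $\Omega(n^3/\log n)$. In the worst case, forbidding backtracking saves at most a constant factor, and the total budget $m\ell$ is best spent on a bounded number of walks.

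The upper bounds come from waiting for one walk that covers the graph early.

**Theorem 4.3 (Early coverage).** *There is a constant $C\ge1$ such that the following hold for every $G\in\mathcal G_{n,M}$ with $M\ge n$ and every integer $1\le h\le n$.*

*(a) Consider a weighted walk. Suppose the nodes can be listed so that the expected commute times of consecutive nodes sum to at most $K$, where $K\ge h^2$. From any start, the walk covers $G$ within $CK/h$ steps with probability at least $e^{-Ch}$.*

*(b) Suppose that $h^2\le M$ or that $G$ has no node of degree two. From any initial directed edge, the non-backtracking walk covers $G$ within $CnM/h$ steps with probability at least $e^{-Ch}$.*

The classical cover time argument visits the nodes in a prescribed order. Our proof leaves the order free. It samples an unordered collection of short walks and glues them into one tour. The main additional difficulty in (b) is to glue them without creating a backtrack.

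The next result shows that no other way of reading the feature vectors does better.

**Theorem 4.4 (Hard pairs).** *There is a constant $c\in(0,1)$ with the following property. Let $n,M,m$ be as in Theorem 4.2. Suppose $\ell\le cnM/\log m$ for simple or non-backtracking walks, or $\ell\le cn^2/\log m$ for minimum-degree walks. Then there are non-isomorphic $G_0,G_1\in\mathcal G_{n,M}$ of minimum degree four with*

$$d_\ell(G_0,G_1)\le m^{-3}.$$

*This remains true if every node receives its stable 1-WL color as an attribute.*

The bound applies to the averaged model $g_{f,m,\ell}$ of [1], whatever its sequence layer. Combining the last two theorems gives a quantitative form of injectivity.

**Corollary 4.5 (Resolution of the metric).** *For simple or non-backtracking walks, $n\ge64$ and $Cn^2\le\ell\le cn^3$, the minimum of $d_\ell(G,G')$ over non-isomorphic graphs with at most $n$ nodes is $\exp(-\Theta(n^3/\ell))$.*

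## 5 Conclusion

The number and the length of walks have the same computational price, but very different value for identifying graphs. In the worst case, success is governed by the product $\ell\log m$.

**Limitations.** The results are worst-case statements about exact identification. The upper bounds use the full window, while the lower bounds hold for every window. For sparse graphs with nodes of degree two, the non-backtracking upper bound remains open when $m>2^{\sqrt M}$. Finally, we study functions of walk feature vectors, as does the injectivity theorem of [1]. Stacked blocks that pool sampled walks into nodes can create random node identifiers (see [18]) and lie outside this model.

# Appendix

Section A collects background. Section B proves a general gluing result, and Section C applies it to obtain Theorem 4.3. Section D proves Theorem 4.4. Section E derives the remaining statements.

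## A Background

A *flow* on a finite set is an irreducible nonnegative matrix $J$ whose row sum and column sum at each state $s$ have a common value $\mu(s)$. It defines a Markov chain $P(s,s')=J(s,s')/\mu(s)$ with stationary measure $\mu$. Put

$$\mathcal E(\varphi)=\langle\varphi,(I-P)\varphi\rangle_\mu=\tfrac12\sum_{s,s'}J(s,s')(\varphi(s)-\varphi(s'))^2,\qquad R(s,s')=\max_{\varphi\text{ nonconstant}}\frac{(\varphi(s)-\varphi(s'))^2}{\mathcal E(\varphi)}.$$

Then $R$ is the effective resistance of the network $(J+J^\top)/2$, and is a metric. The *resistance length* of a list of states is the sum of $R$ over consecutive entries.

**Lemma A.1 ([14, Chapter 2], [15]).** *During a commute from $s$ to $s'$ and back, the expected number of visits to $u$, not counting the final step, is at most $\mu(u)R(s,s')$. Equality holds if $J$ is symmetric.*

*Proof.* Let $\varepsilon$ be the probability that the chain started at $s$ reaches $s'$ before returning. The commute has $1/\varepsilon$ excursions from $s$ on average, and an excursion has $\mu(u)/\mu(s)$ visits to $u$ on average. By Wald's identity, the expectation is $\mu(u)/(\mu(s)\varepsilon)$. Let $\varphi$ be the probability of hitting $s$ before $s'$. Then $\mu(s)\varepsilon=\mathcal E(\varphi)\ge1/R(s,s')$. In the symmetric case, Dirichlet's principle gives equality. ∎

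**Lemma A.2.** *Let $\tau$ be the sum, over the spanning trees of a connected network, of the products of their conductances. For any listing $x_1,\dots,x_k$ of the nodes, $\tau\ge\prod_{i<k}R(x_i,x_{i+1})^{-1}$.*

*Proof.* Delete coordinate $x_1$ from the Laplacian and from the vectors $e_{x_{i+1}}-e_{x_i}$. The matrix of these vectors has determinant one. By the matrix-tree theorem, their Gram matrix with respect to the inverse reduced Laplacian has determinant $1/\tau$. Its diagonal entries are $R(x_i,x_{i+1})$, so Hadamard's inequality gives the claim. ∎

We also use two classical inequalities. Increasing events of countably many independent variables are positively correlated [16]. A doubly stochastic $k\times k$ matrix has permanent at least $k!/k^k\ge e^{-k}$, by the theorem of Egorychev and Falikman [17].

## B Gluing Short Walks

### B.1 Port Systems

A *port system* is a flow $J$ on $\Omega\sqcup X$, where $X$ consists of $k\ge2$ *ports* with $\mu(x)=1$, together with the following data:

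- a duration $L(s)>0$ for each $s\in\Omega$;
- a set of *targets* in $\Omega$;
- an involution $s\mapsto\bar s$ that fixes the ports, preserves $\mu$ and $L$, and satisfies $J(s,u)=J(\bar u,\bar s)$.

We require three properties, the last for a parameter $\theta>0$.

**(P1)** Every state is at resistance $O(1)$ from some port. The targets are contained in at most $k$ lists, each starting with a port and having resistance length $O(1)$.

**(P2)** The ports can be listed with resistance length $O(k)$.

**(P3)** Every function $\varphi$ satisfies
$$\theta\sum_{s\in\Omega}\mu(s)L(s)\varphi(s)^2\le\frac1{10}\Big(\mathcal E(\varphi)+\sum_{x\in X}\varphi(x)^2\Big).$$

The ports are partitioned into *junctions*, either all of size one or all of size three. The *sampler* follows the chain $P$, with one change when junctions have size three: on arriving at a port, it leaves from one of the other two ports of that junction, chosen uniformly.

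**Proposition B.1.** *From any state of $\Omega$, with probability at least $e^{-O(k)}$, the sampler visits $s$ or $\bar s$ for every target $s$ within total duration $O(k/\theta)$.*

The rest of this section proves the proposition.

A *segment* $\gamma$ is a path of $P$ from a port to a port, with interior in $\Omega$. Its *weight* $p(\gamma)$ is its probability given its first port. Its duration $L(\gamma)$ is the sum of the durations in its interior, and its *cost* is $\frac1{10}+\theta L(\gamma)$. Reversing a segment and applying the involution preserves all three quantities.

A *strand* is a nonempty sequence of segments that the sampler can follow consecutively. It has two *ends*, located at its first and last ports. A *family* is a finite multiset of strands. Weights multiply and costs add over all constituent segments. Thus cost $O(k)$ implies $O(k)$ segments and duration $O(k/\theta)$. We write $n_x(F)$ for the number of ends of a family $F$ at port $x$.

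Define the symmetric matrices

$$Q(x,y)=\sum_{\gamma:x\to y}p(\gamma),\qquad Q^+(x,y)=\sum_{\gamma:x\to y}p(\gamma)e^{\operatorname{cost}(\gamma)}.$$

The matrix $Q$ is doubly stochastic.

**Lemma B.2.** *We have $\|Q^+\|_{2\to2}\le5/4$. Effective resistances in the network $Q$ are at most the corresponding values of $R$.*

*Proof.* Let $\lambda$ be the Perron eigenvalue of the matrix $e^{\theta L(s)}P(s,s')$ on $\Omega$. Extend a corresponding eigenvector $\varphi$ by zero on $X$. If $\lambda\ge1$, then

$$\mathcal E(\varphi)=\sum_\Omega\mu(1-\lambda e^{-\theta L})\varphi^2\le\theta\sum_\Omega\mu L\varphi^2\le\mathcal E(\varphi)/10,$$

which forces $\varphi=0$. So $\lambda<1$, and the expectations below are finite.

Given $\psi\in\mathbb R^X$, extend it to $\Omega$ by $\varphi(s)=\mathbb E_s[e^{\theta T}\psi(Y)]$. Here $Y$ is the first port reached and $T$ is the duration up to then, including $L(s)$. Then $P\varphi=e^{-\theta L}\varphi$ on $\Omega$ and $P\varphi=e^{-1/10}Q^+\psi$ on $X$. Hence

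$$\mathcal E(\varphi)=\sum_\Omega\mu(1-e^{-\theta L})\varphi^2+\|\psi\|^2-e^{-1/10}\langle\psi,Q^+\psi\rangle.$$

By (P3), $\langle\psi,Q^+\psi\rangle\le1.1\,e^{1/10}\|\psi\|^2\le\frac54\|\psi\|^2$. This bounds the norm, because $Q^+$ is symmetric with nonnegative entries.

The same computation without exponential factors gives an extension with $\mathcal E(\varphi)=\langle\psi,(I-Q)\psi\rangle$. This proves the second claim. ∎

### B.2 Covering by an Unordered Family

**Lemma B.3.** *There is a set $\mathcal A$ of families of single segments, of total weight at least $e^{-O(k)}$, such that every $F\in\mathcal A$*

1. *visits all targets;*
2. *forms a connected multigraph on $X$;*
3. *has cost $O(k)$;*
4. *satisfies $\prod_xn_x(F)!\le e^{O(k)}$.*

*Proof.* Let $\Pi$ contain each segment $\gamma$ an independent $\operatorname{Poisson}(\alpha p(\gamma))$ number of times, where $\alpha\ge1$ is a large constant.

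*Targets.* In the flow $J$, merge all ports into one state $*$ of mass $k$. Resistances do not increase, and excursions from $*$ have law $p/k$. We may therefore realize $\Pi$ as the first $N$ excursions, for an independent $N\sim\operatorname{Poisson}(\alpha k)$.

Fix a list from (P1), and let $Z$ be the number of excursions needed to visit all its targets. Consider traversing the list forwards and then backwards. Lemma A.1 gives $\mathbb EZ=O(k)$. For large enough $\alpha$,

$$\mathbb P[Z>N]\le\mathbb EZ\cdot\mathbb E\frac1{N+1}\le\frac{\mathbb EZ}{\alpha k}\le\frac12.$$

*Connectivity.* The number of segments joining distinct ports $x,y$ is $\operatorname{Poisson}(2\alpha Q(x,y))$. The non-loop segments thus form exactly a spanning tree with probability at least $e^{-\alpha k}\tau(Q)$. Lemmas A.2 and B.2, property (P2) and the AM–GM inequality give $\tau(Q)\ge e^{-O(k)}$.

Visiting a list and being connected are increasing events. By Harris's inequality, conditions 1 and 2 hold together with probability at least $e^{-C_1k}$ for a constant $C_1$.

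*Cost.* By Lemma B.2, $\mathbb Ee^{\operatorname{cost}(\Pi)}\le\exp(\alpha\mathbf 1^\top Q^+\mathbf 1)\le e^{2\alpha k}$. So the cost exceeds $(C_1+2\alpha+2)k$ with probability at most $e^{-(C_1+2)k}$.

*Multiplicities.* The numbers $u_x$ of segments starting at the ports are independent $\operatorname{Poisson}(\alpha)$ variables. There are $e^{O(k)}$ vectors $u$ compatible with the cost bound, and each has probability at most $e^{O(k)}/\prod u_x!$. For a large constant $C_2$, the event that the cost bound holds and $\prod u_x!>e^{C_2k}$ therefore has probability at most $e^{-(C_1+2)k}$. The same is true of the numbers $u'_x$ of arriving segments. Also $n_x!\le2^{n_x}u_x!\,u'_x!$.

All four conditions now hold with probability at least $e^{-C_1k}/2$. Since $\mathbb P[\Pi=F]\le\alpha^{|F|}p(F)$ and $|F|=O(k)$, the lemma follows. ∎

### B.3 Avoiding Backtracks

In this subsection junctions have three ports. Two ends at the same port cannot be glued. We call a family *balanced* if no port holds more than half of the ends at its junction.

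**Lemma B.4.** *For each $F\in\mathcal A$ there is a set of triples of families $(F',B_1,B_2)$, of total weight at least $e^{-O(k)}$, such that each union $F+F'+B_1+B_2$ is balanced and has cost $O(k)$.*

*Proof.* Let $\mathcal C\subset\mathbb R^X$ be the cone generated by the vectors $e_x+e_y$, where $x\ne y$ lie in a common junction. Its elements satisfy the three triangle inequalities at each junction. For vectors of end counts, these inequalities are equivalent to being balanced.

*Step 1: continuing the ends.* From each end $j$ of $F$, run an independent copy of the sampler, as if it had just arrived at that port. Let $Y^j_0,Y^j_1,\dots$ be its ports of arrival, where $Y_0^j$ is the port of $j$.

Call $U\subseteq X$ *thin* if it contains at most one port of each junction. *Rule $U$* stops each continuation at the first $i\ge0$ with $Y^j_i\notin U$.

Let $S$ be the stochastic matrix that switches to one of the other two ports of a junction, and let $I_U$ be the coordinate projection onto $U$. For thin $U$, the nonzero rows of $I_US$ have disjoint supports, and each has two entries $1/2$. Hence

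$$\|I_USQ^+\|\le\frac1{\sqrt2}\cdot\frac54<\frac9{10}.$$

In particular, rule $U$ stops almost surely. Let $f(x)$ be the expectation of $e^{\operatorname{cost}}$ for a stopped continuation from $x$. Then

$$f=\sum_{i\ge0}(I_USQ^+)^i\mathbf 1_{X\setminus U},\qquad\text{so}\qquad\sum_xf(x)\le\sqrt k\,\|f\|_2\le10k.$$

The exponential of the total cost under rule $U$ therefore has expectation

$$\prod_xf(x)^{n_x(F)}\le e^{\sum_xf(x)}\prod_xn_x(F)!\le e^{O(k)}.$$

There are at most $2^k$ thin sets. By Markov's inequality and a union bound, with probability at least $1/2$ the total cost is $O(k)$ under all these rules simultaneously. Fix such an outcome.

*Step 2: mixing the rules.* Let $z^U\in\mathbb Z^X$ count the stopping positions under rule $U$. It vanishes on $U$. We claim that some convex combination $z^*=\sum_U\lambda_Uz^U$ lies in $\mathcal C$.

If not, separation gives $\phi\in\mathbb R^X$ that is nonpositive on $\mathcal C$ and satisfies $\langle\phi,z^U\rangle>0$ for all thin $U$. The first condition says that $\phi_x+\phi_y\le0$ for distinct ports of a junction. So $U=\{x:\phi_x>0\}$ is thin. For this set, $\langle\phi,z^U\rangle\le0$, a contradiction.

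*Step 3: rounding.* Consider fractional assignments of rules to the ends of $F$, in which the total mass stopping at each port $x$ lies between $\lfloor z^*_x\rfloor$ and $\lceil z^*_x\rceil$. Assigning $(\lambda_U)$ to every end is feasible and has cost $O(k)$. The constraint matrix is the incidence matrix of a bipartite multigraph between ends and ports, so it is totally unimodular. Hence there is an integral assignment of no greater cost.

Stop each continuation by its assigned rule. Let $F'$ consist of the nonempty stopped continuations, and let $z$ count all stopping positions. Each continued end of $F$, together with the first end of its continuation, contributes a generator of $\mathcal C$. The remaining ends of $F+F'$ are counted by $z$. Since $\|z-z^*\|_\infty<1$, the end counts of $F+F'$ violate each triangle inequality by less than $3$.

We next bound the total weight of the families $F'$ obtainable in this way. The probability that the continuations begin with prescribed, possibly empty, strands is at most the product of their weights. The obtainable tuples, indexed by the ends of $F$, thus have total weight at least $1/2$. Two tuples giving the same multiset $F'$ differ by permuting ends within junctions. There are at most $3^{2|F|}\prod_xn_x(F)!=e^{O(k)}$ such permutations. So the families $F'$ have total weight at least $e^{-O(k)}$.

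*Step 4: absorbing the error.* Consider families $B$ of single segments in which exactly one segment starts and exactly one arrives at each port. Their total weight is $\operatorname{per}Q\ge e^{-k}$. Bounding a permanent by the product of the row sums and applying AM–GM gives

$$\sum_Bp(B)e^{\operatorname{cost}(B)}=\operatorname{per}Q^+\le(5/4)^k.$$

Those of cost at most $3k$ therefore have total weight at least $e^{-k}/2$. Any two of them, $B_1$ and $B_2$, add four ends to every port. This adds slack $4$ to every triangle inequality, so the union is balanced. ∎

### B.4 Proof of Proposition B.1

A *kit* is a tuple $(F,F',B_1,B_2)$ supplied by Lemmas B.3 and B.4. For junctions of size one, we take the last three families to be empty. Kits have cost $O(k)$ and total weight at least $e^{-O(k)}$.

Classify kits by the parity of the number of ends at each junction. One of the at most $2^k$ classes has weight at least $e^{-O(k)}$, and so does the set of ordered pairs of kits from that class. The union of such a pair connects all ports and has an even number of ends at every junction. For junctions of size three it is also balanced.

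The strands of this union can be arranged, after reversing some of them, into one closed tour that the sampler can follow. For junctions of size one this is Euler's theorem. For size three we use Kotzig's argument. Balance and parity allow us to pair the ends at each junction so that paired ends have different ports. This splits the strands into closed tours. Suppose two tours meet at a junction, with pairs at ports $a\ne b$ and $a'\ne b'$. At least one of the two re-pairings $aa',bb'$ and $ab',ba'$ again has different ports in each pair, and it merges the tours. By connectivity, repeated merging leaves a single tour.

Suppose the sampler has just arrived at some port. Every port carries an end, so we can start the tour at a port from which the sampler may leave. A tour of $i$ segments is then followed with probability at least $2^{-i}$ times its weight.

Each tour arises from at most $e^{O(k)}$ pairs of kits. Indeed, the pair is recovered by marking the boundaries between strands and giving each strand a direction and one of the eight families. Distinct tours with the same number of segments are disjoint events, and there are $O(k)$ possible numbers. Hence the sampler follows one of these tours with probability at least $e^{-O(k)}$. In doing so it visits every target or its reverse within duration $O(k/\theta)$.

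It remains to reach a first port. By (P1) and Lemma A.1, this takes expected duration $O(\sum_\Omega\mu L)$. This is $O(k/\theta)$ by (P3) with $\varphi=1$. Markov's inequality completes the proof. ∎

## C Proof of Theorem 4.3

### C.1 Weighted Walks

Let $\pi$ be the stationary distribution. Scale the edge weights so that the total mass of the nodes is $\rho=K/h$. By Lemma A.1, the given list of nodes has resistance length at most $h$. Cut it greedily into at most $h+1$ intervals of resistance length at most one.

A port is a new pendant node, attached by an edge of weight one, and it forms its own junction. Attach a port to the first node of each interval. Take $\Omega=V$, unit durations and the identity involution, and make every node a target. Erasing the excursions to ports recovers the original walk.

We add $h$ more ports by the barrier method [12]. Let $A$ be the Laplacian of the scaled graph plus $\sum_xe_{v_x}e_{v_x}^\top$, where port $x$ is attached to $v_x$. Then $A^{-1}(v,v)$ is the resistance from $v$ to the set of ports, which is at most $2$. With $D=\operatorname{diag}\pi$, we maintain the following invariant after $j$ additions:

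$$H=D^{-1/2}AD^{-1/2}-\tfrac j5I\succ0,\qquad\operatorname{tr}H^{-1}\le2.$$

It holds for $j=0$. Given the invariant, the eigenvalues of $H$ are at least $1/2$, so $H'=H-I/5\succeq\frac35H$. Thus

$$\operatorname{tr}H'^{-1}\le\tfrac{10}3,\qquad\operatorname{tr}H'^{-1}-\operatorname{tr}H^{-1}\le\tfrac15\operatorname{tr}H'^{-2}.$$

A port at $v$ adds $y_vy_v^\top$ to $H'$, where $y_v=e_v/\sqrt{\pi_v}$. Since $\sum_v\pi_vy_vy_v^\top=I$, some $v$ satisfies

$$\frac{y_v^\top H'^{-2}y_v}{1+y_v^\top H'^{-1}y_v}\ge\frac{\operatorname{tr}H'^{-2}}{1+\operatorname{tr}H'^{-1}}\ge\tfrac15\operatorname{tr}H'^{-2}.$$

By the Sherman–Morrison formula, the left side is the resulting decrease in the trace of the inverse. Attaching a port at this $v$ therefore preserves the invariant.

At the end, $h<k\le3h$ and $A\succeq\frac h5D$. The intervals give (P1). Listing the ports in the order of their nodes gives resistance length at most $2k+h$, which is (P2). Finally, writing $\varphi_V$ for the restriction to $V$ and using $K\ge h^2$,

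$$\sum_V\mu\varphi^2=\rho\,\varphi_V^\top D\varphi_V+\sum_x\varphi(v_x)^2\le\Big(\frac{5\rho}h+1\Big)\varphi_V^\top A\varphi_V\le\frac{12K}{h^2}\Big(\mathcal E(\varphi)+\sum_X\varphi^2\Big).$$

So (P3) holds with $\theta=h^2/(120K)$, and Proposition B.1 proves part (a). ∎

### C.2 Non-backtracking Walks

Paths and cycles are covered within $2n$ steps. We may therefore assume that $G$ has a *branch node*, meaning a node of degree at least three. The walk reaches one within $2n$ steps.

**States.** After leaving a branch node along an edge, the walk moves deterministically until it is next at a branch node. Call this route a *dart*. Its first and last nodes are its *tail* and *head*. The reverse of a dart $s$ is a dart $\bar s$, which equals $s$ if the route turns at a leaf.

Let $\Omega$ be the set of darts, let $L(s)$ be the number of steps of $s$, and let $D_v$ be the set of the $d(v)$ darts with tail $v$. Every directed edge lies in exactly one dart, so $\sum_sL(s)\le2M$. We have $L_{\max}\le2n$, and $L_{\max}\le2$ if no node has degree two. Under either hypothesis of (b),

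$$h^2L_{\max}\le2nM.\tag{1}$$

Put $t=\lceil100n/h\rceil$. For distinct $s,s'\in D_v$, give the transition $\bar s\to s'$ flow $t/(d(v)-1)$. This flow describes the non-backtracking walk and has $\mu\equiv t$. As targets, choose at most $n$ darts that together contain every node.

**Placing junctions.** Darts connect the branch nodes. Traverse a spanning tree of this structure depth-first, and repeat entries so that each target has its own entry at its tail. This gives a sequence of at most $3n$ branch nodes. Consecutive entries are equal or joined by a dart, and no dart is used twice. Each branch node $v$ occurs between $1$ and $2d(v)+1$ times.

Cut the sequence into at most $h$ intervals of at most $t$ entries, and place a junction at the first entry of each. Next, give the first occurrence of each $v$ the load $w_v=\sum_{s\in D_v}L(s)$, and give the other entries load zero. Put $\beta=2M/h$. For each positive multiple of $\beta$ that the cumulative load reaches, place one more junction at the entry where this first happens.

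There are at most $2h$ junctions. By (1), $L_{\max}/\beta\le n/h\le t/100$. Since $t\ge100$, the number $j_v$ of junctions at $v$ satisfies

$$j_v\le2d(v)+2+d(v)L_{\max}/\beta\le t\,d(v)/25.\tag{2}$$

**Ports.** At each branch node $v$, choose disjoint classes $D_v^1,D_v^2,D_v^3\subseteq D_v$ of size $\eta_v=\lfloor d(v)/3\rfloor\ge d(v)/5$. For each junction at $v$, create ports $x_1,x_2,x_3$ and change the flow as follows.

- For $s\in D_v^a$, add flow $1/\eta_v$ on $\bar s\to x_a$ and on $x_a\to s$.
- For $s,s'$ in two different classes, subtract $1/(2\eta_v^2)$ from $\bar s\to s'$.

Darts keep mass $t$, ports have mass one, and the reversal symmetry is preserved. By (2), every original transition keeps at least half of its flow. The sampler's switch of ports sends exactly $1/(2\eta_v^2)$ from $\bar s$ to $s'$ through each junction, which restores what was subtracted. So the sampler, observed on darts, is the non-backtracking walk.

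**An energy estimate.** Given $\varphi$, let $a_v$ be the mean of the $2d(v)$ numbers $\varphi(s),\varphi(\bar s)$ for $s\in D_v$. Let $\sigma_v$ be the sum of their squared deviations from $a_v$.

The transitions at a node of degree $d$ have the pattern of $K_{d,d}$ minus a perfect matching, whose Laplacian has spectral gap $d-2$. They contribute at least $\frac{t(d-2)}{4(d-1)}\sigma_v\ge\frac t8\sigma_v$ to $\mathcal E(\varphi)$. Also, a port $x$ of class $a$ at $v$ satisfies

$$(\varphi(x)-a_v)^2\le\frac2{\eta_v}\sum_{s\in D_v^a}(\varphi(x)-\varphi(s))^2+\frac{2\sigma_v}{\eta_v}.$$

Sum these estimates, use (2), and write $v_x$ for the node of port $x$. This gives

$$t\sum_s(\varphi(s)-a_{\mathrm{tail}(s)})^2+t\sum_s(a_{\mathrm{tail}(s)}-a_{\mathrm{head}(s)})^2+\sum_x(\varphi(x)-a_{v_x})^2=O(\mathcal E(\varphi)).\tag{3}$$

In particular the network is connected. As the stationary measure is positive, the chain is irreducible.

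**Properties (P1) and (P2).** By (3), two darts whose tails are equal or joined by a dart are at resistance $O(1/t)$. A port is at resistance $O(1)$ from every dart leaving its node. So the intervals give (P1). Listing the ports in the order of their entries gives (P2), because the sequence has at most $kt$ entries.

**Property (P3).** Split the sequence into runs, starting a new run at each entry that carries a junction. A run has at most $t$ entries. Suppose its first entry $u$ carries $j\ge1$ junctions. Then that entry has load at most $(j+1)\beta$, and the rest of the run has load at most $\beta$.

By Cauchy–Schwarz, each entry $v$ of the run satisfies $a_v^2\le2a_u^2+2t\sum(\Delta a)^2$, where the sum is over consecutive entries of the run. The run therefore contributes at most $6j\beta a_u^2+2\beta t\sum(\Delta a)^2$ to $\sum_vw_va_v^2$. No dart is used twice, so (3) yields

$$\sum_vw_va_v^2=O(\beta)\Big(\mathcal E(\varphi)+\sum_X\varphi^2\Big).$$

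Using (3) again,

$$\sum_\Omega\mu L\varphi^2\le2tL_{\max}\sum_s(\varphi(s)-a_{\mathrm{tail}(s)})^2+2t\sum_vw_va_v^2=O(L_{\max}+t\beta)\Big(\mathcal E(\varphi)+\sum_X\varphi^2\Big).$$

By (1), $L_{\max}+t\beta=O(nM/h^2)$. Thus (P3) holds with $1/\theta=O(nM/h^2)$.

We have $k\le6h$, and a dart contains the same nodes as its reverse. Proposition B.1 now proves part (b). ∎

## D Proof of Theorem 4.4

### D.1 Construction

Fix integers $k,q\ge2$ and $r\ge1$, and put $N=2rk$. For $i\in\{0,\dots,N-1\}$, *layer $i$* consists of the four nodes $(i,b,b')$ with $b,b'\in\{0,1\}$.

In $G_0$, two nodes in cyclically consecutive layers are adjacent when their bits $b$ agree. The same holds in $G_1$, except that between layers $N-1$ and $0$ the bits $b$ must differ. The nodes in layers divisible by $2r$ are *hubs*. In both graphs, add a clique on $q$ new nodes and join it completely to the hubs.

Each graph has $8rk+q$ nodes and $16rk+4kq+\binom q2$ edges. Clique nodes have degree $q-1+4k$, hubs have degree $q+4$, and all other nodes have degree four. Deleting the nodes of maximum degree disconnects $G_0$ but not $G_1$, so the graphs are not isomorphic.

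**Lemma D.1.** *For each sampler, $d_\ell(G_0,G_1)$ is at most the probability that the walk on $G_0$ visits all $N$ layers. This remains true if nodes carry attributes naming their layer or their membership in the clique.*

*Proof.* After layer $i$ is deleted from both graphs, flipping $b$ in all layers above $i$ is an isomorphism. To each walk that misses a layer, apply this map for the least layer missed. This is a bijection between the walks of $G_0$ and of $G_1$ that miss a layer. It preserves layers, feature vectors and the non-backtracking property. It also preserves probabilities, because the probability of an admissible walk depends only on its sequence of layers, with the clique counted as one more layer. ∎

The layers and the clique form equitable partitions with the same parameters in both graphs. The attributes in Lemma D.1 therefore determine the stable 1-WL colors.

### D.2 Simple and Non-backtracking Walks

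**Lemma D.2.** *If $\ell\ge q+k$, a simple or non-backtracking walk of length $\ell$ visits all layers with probability at most*

$$\Big(\frac{2000\,\ell}{r\,q(q+k)}\Big)^{k-1}.$$

*Proof.* The hub layers cut the ring into $k$ *arcs*. A *trial* starts when the walk steps from a hub into an arc, and ends at its next visit to a hub. It *succeeds* if it reaches the middle layer of the arc. Visiting all layers requires at least $k-1$ successes.

Given the past, a trial succeeds with probability at most $2/r$. For the simple walk, gambler's ruin gives $1/r$. Inside an arc, the non-backtracking walk keeps its direction with probability $2/3$. Let $i$ be its depth and $\delta=\pm1$ its last direction. Then $i+\delta/2$ is a martingale that starts at $3/2$ and is stopped at $-1/2$ or $r+1/2$. This gives probability $2/(r+1)$.

From a hub, the walk enters an arc with probability at most $4/(q+3)$, and otherwise enters the clique. Let $p^*$ be the supremum, over histories ending at a hub, of the probability of a success before the next visit to the clique. Then $p^*\le\frac4{q+3}(\frac2r+p^*)$, so

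$$p^*\le p:=\frac{16}{qr}.$$

The number $Y$ of successes during one stay outside the clique thus satisfies $\mathbb P[Y\ge j]\le p^j$, given the past. For $1\le z\le1/(2p)$, it follows that $\mathbb Ez^Y\le1+2pz\le2$.

A step from the clique leaves it with probability at most $4k/(q-2+4k)\le a:=4k/(q+k)$. Let $Z$ count the successes before the first visit to the clique, and in the stays that directly follow the first $\ell$ visits. Successive conditioning gives $\mathbb Ez^Z\le2(1+2apz)^\ell$. Choose

$$z=\frac k{2ap\ell}=\frac{r\,q(q+k)}{128\,\ell}.$$

If $z<1$, the lemma is trivial. The condition $\ell\ge q+k$ gives $z\le1/(2p)$. Hence

$$\mathbb P[Z\ge k-1]\le2e^kz^{-(k-1)}\le(15/z)^{k-1}.\qquad∎$$

To apply the lemma, choose

$$k=\min\big(\lceil\log_2m\rceil+1,\lfloor n/16\rfloor\big),\qquad r=\lfloor n/(16k)\rfloor,$$

and let $q$ be the largest integer with $q(q+k)\le M/8$. Then

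$$2\le k\le3\log_2m,\qquad k-1\ge\tfrac1{32}\log_2m,\qquad\tfrac n{32}\le rk\le\tfrac n{16}.$$

Since $2(2+k)\le n/4\le M/8$, we have $q\ge2$. Maximality then gives $q(q+k)\ge M/16$. Also $q\le n/2$. So both graphs have at most $n$ nodes and at most $n+M/2\le M$ edges.

If $\ell<n/32$, no walk visits all layers and the distance is zero. Otherwise apply Lemma D.2 with the larger length $32\ell\ge n\ge q+k$. This gives

$$d_\ell(G_0,G_1)\le\Big(O\Big(\frac{\ell\log m}{nM}\Big)\Big)^{k-1}.$$

For small enough $c$ the base is at most $2^{-96}$, so the distance is at most $m^{-3}$.

### D.3 Minimum-degree Walks

Take $k=q=2$ and $r=\lfloor n/32\rfloor$. The graphs have at most $n$ nodes and $2n$ edges. Condition on the starting node and choose an arc that does not contain it. While the walk is in this arc, let $\xi_i$ be its distance to the nearest hub layer at time $i$. At other times put $\xi_i=0$.

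Every edge at a node of the arc has weight $1/4$. So $\xi_i$ makes fair $\pm1$ steps while $0<\xi_i<r$, and it moves from $0$ to $0$ or $1$. For $\lambda>0$, the process $\cosh(\lambda\xi_i)/\cosh(\lambda)^i$ is therefore a supermartingale until $\xi_i$ reaches $r$. Taking $\lambda=r/\ell$ and using Lemma D.1,

$$d_\ell(G_0,G_1)\le\frac{\cosh(\lambda)^\ell}{\cosh(\lambda r)}\le2e^{-r^2/(2\ell)}.$$

This is at most $m^{-3}$ when $\ell\le cn^2/\log m$ and $c$ is small enough. ∎

## E Proofs of Theorem 4.2 and Corollary 4.5

**Lower bounds.** For the pair in Theorem 4.4, the laws of $m$ independent feature vectors are at total variation distance at most $m\cdot m^{-3}<1/3$. No rule can then be correct on both graphs with probability $2/3$. These graphs have no node of degree two.

**Upper bounds.** Output a largest induced subgraph recorded by the $m$ walks. This is correct whenever one of them covers $G$.

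For the simple walk, adjacent nodes have commute time at most $2M$. A depth-first ordering of a spanning tree therefore allows $K=4nM$ in Theorem 4.3(a).

For the minimum-degree walk, David and Feige [7, Theorem 1] give a cyclic ordering of the nodes whose consecutive expected hitting times sum to at most $18n^2$. The corresponding commute times have exactly twice that sum [7, Eq. (3)], so we may take $K=36n^2$.

For the non-backtracking walk, put $K=nM$ and use Theorem 4.3(b).

Let $h=\lfloor\log m/(2C)\rfloor$. Then $h\le n$, and $h^2\le M$ whenever $m\le2^{\sqrt M}$. If $h\ge1$, each walk covers $G$ within $CK/h=O(K/\log m)$ steps with probability at least $m^{-1/2}$. All $m$ walks fail with probability at most $e^{-\sqrt m}<1/3$.

If $h=0$, then $m$ is bounded. Apply Theorem 4.3 with $h=1$ to a constant number of consecutive time intervals. A single walk of length $O(K)$ then covers $G$ with probability at least $2/3$. This proves Theorem 4.2. ∎

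**Resolution of the metric.** Take $M=n^2$. Let $G,G'$ be non-isomorphic, with $G'$ having no more nodes than $G$. The event that a walk induces a copy of $G$ is impossible on $G'$. On $G$ it has probability at least $e^{-O(n^3/\ell)}$. To see this, apply Theorem 4.3 with $h=\lceil Cn^3/\ell\rceil\le n$. For the simple walk, use the depth-first ordering above, with $K=4n^3$; the factor four is absorbed by fixing $C$ to be four times the constant obtained in Section C.

For the reverse inequality, apply Theorem 4.4 with $m=2^{\lfloor cn^3/\ell\rfloor}$, which lies between $2$ and $2^n$. This proves Corollary 4.5. ∎
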